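\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{parskip}
\usepackage[a4paper]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Coverage Errors of Confidence Intervals\\ and Stopping Rules for Ergodic Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
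\maketitle

\begin{abstract}
\noindent
The coverage error of a confidence interval is the distance between its actual and its nominal coverage probability. For the output of a Markov process, invariance principles show that this error tends to zero, but not how small it can be made. We determine its optimal order, up to logarithmic factors, for real test functions with $p>2$ moments and processes that are polynomially ergodic of order $\beta>p/(p-2)$. Optimality is in the minimax sense, among possibly randomised procedures that are asymptotically as efficient as the normal interval with known variance. Put $r=p(\beta+1)/(p+\beta)$. For a run of fixed length $T$, the optimal error is $T^{1-r/2}$ in each tail and $T^{2-r}$ in total. For a fixed-width stopping rule with expected run length of order $T$, it is again $T^{1-r/2}$ in each tail, but the total error drops to $T^{-\beta}$. Our procedures do not use $\beta$ or $p$ and need no smoothness condition. In particular, under exponential ergodicity and a moment of any order above two, there is an efficient stopping rule whose coverage error decays faster than every power of the width.
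\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be an ergodic Markov process with stationary distribution $\pi$, and suppose that $\mu=\pi(f)$ is to be estimated from the output $(f(X_t))_{t\geq 0}$. Fix $\alpha\in(0,1/2)$ and let $z$ be the $1-\alpha/2$ quantile of the standard normal law. If the asymptotic variance $\sigma_f^2$ were known, one would report
\begin{equation}\label{oracle}
\frac1T\int_0^Tf(X_t)\,dt\ \pm\ \frac{z\sigma_f}{\sqrt T},
\end{equation}
and a prescribed half-width $\varepsilon$ would be reached at time $z^2\sigma_f^2/\varepsilon^2$. In practice the interval $I$, and often the run length, must be computed from the output. The \emph{coverage error} of $I$ is $|\PP(\mu\notin I)-\alpha|$. We ask how small it can be made without losing efficiency relative to (\ref{oracle}).

For $n$ independent observations much is known. Edgeworth corrections and the iterated bootstrap reach any fixed order of accuracy, given Cram\'er's condition and enough moments; see \citet{hall}. The work closest to ours is that of \citet{halljing}, who study coverage errors uniformly over moment classes. They obtain the order $n^{-1/2}$ under three moments and $n^{-1}$ for smooth laws with four moments, and indicate extensions to higher orders. For intervals of prescribed width, the two-stage rule of \citet{stein} can be made exact for Gaussian data. The rule of \citet{chow} is asymptotically valid and efficient whenever the variance is finite, and for Gaussian data \citet{woodroofe} expands the coverage of such rules to order $\varepsilon^2$.

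Less is known under dependence. \citet{glynn} derive the asymptotic validity of stopping rules from a functional central limit theorem and a strongly consistent variance estimator. Their approach was brought to Markov Chain Monte Carlo by \citet{jones} and \citet{flegalgong}, and to high dimensions by \citet{pyz}. \citet{pb} supply the required ingredients in continuous time, by proving strong invariance principles for polynomially ergodic processes. These are first-order results. Rates for runs of fixed length are available under stronger conditions. \citet{atchade} gives rates for studentised averages of Markov chains. A fixed number of batches gives a two-sided error of order $T^{-1}$, see \citet{helam}, and \citet{jansson} has a comparable bound for Gaussian series. Block bootstrap methods are second-order correct, see \citet{gotze} and \citet{bertail}. For rapidly mixing chains with a smooth transition density, \citet{horowitz} comes close to $T^{-3/2}$. Explicit drift conditions lead to guaranteed but conservative intervals, as in \citet{lmn}. To the best of our knowledge, the optimal coverage error has not been found for any class defined by a rate of ergodicity, either for fixed run lengths or for stopping rules.

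In this paper we find it in the setting of \citet[Theorem 4.1]{pb}: the function $f$, which we take to be real, has $p>2$ moments, and $X$ is polynomially ergodic of order $\beta>p/(p-2)$. Let $r=p(\beta+1)/(p+\beta)$, so that $2<r\le\beta+1$. Among efficient, possibly randomised procedures, the smallest worst-case errors are as follows, up to powers of $\log T$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & each tail & total\\
\hline
fixed run length $T$ & $T^{1-r/2}$ & $T^{2-r}$\\
stopping rule, half-width $\varepsilon=T^{-1/2}$ & $T^{1-r/2}$ & $T^{-\beta}$\\
\hline
\end{tabular}
\end{center}
Thus dependence creates no barrier at $T^{-1}$ or at any other fixed power. Moreover $\beta\ge(r-2)+1$, so the best stopping rule is more accurate than every efficient procedure of fixed length, although data-dependent stopping is usually regarded as a source of coverage error. Its total error does not depend on $p$. It is of the order of the bound on the distance to stationarity at the end of the run.

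The Brownian motion in a strong invariance principle is built from the unknown law of the process, so it cannot be used to compute an interval. We construct instead an \emph{observable} variable that is Gaussian to all polynomial orders, with known variance and with mean equal to a truncated version of $\mu$. The truncation bias $d$ changes each tail probability by a multiple of $d$, and the total coverage by a multiple of $d^2$. A stopping rule can cancel the latter term too, by running longer on the rare occasions when it sees an unusually large batch.

Section 2 describes the motivating example. Section 3 gives the setting and the Gaussian construction. The main results are stated in Section 4, and the procedures that attain them are given and discussed in Section 5. Section 6 contains the proofs.

\section{Motivating Example: Terminating a Piecewise Deterministic Monte Carlo sampler}

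The Zig-Zag sampler and the Bouncy Particle Sampler move along straight lines and change velocity at random times, in such a way that the position has a given stationary law. A user typically fixes a tolerance $\varepsilon$, monitors a batch means estimate of $\sigma_f^2$, and stops once the estimated half-width falls below $\varepsilon$. The statement finally reported is that the error exceeds $\varepsilon$ with probability $\alpha$. The variance estimator serves only to make this statement accurate. This is the reason for choosing the batch size so that the cumulants of the studentised average are nearly Gaussian, a criterion of \citet{chien} that is discussed by \citet[Section 5.1]{pb}.

The usual higher-order methods are hard to apply here. These samplers are non-reversible, their transition kernels have singular components, and Cram\'er-type conditions are difficult to check. What can be checked is a rate of ergodicity. Under conditions on the target, exponential ergodicity is proved by \citet{brz} for the Zig-Zag sampler, and by \citet{deligiannidis} and \citet{durmus} for the Bouncy Particle Sampler. For heavy-tailed targets one expects polynomial rates. We therefore assume only a rate of ergodicity and a moment bound, and we treat the sampler as a black box.

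\section{Gaussian resampling}

Let $X$ be a Markov process with c\`adl\`ag paths in a Polish space, transition semigroup $(P_t)$ and stationary distribution $\pi$. Let $f$ be a real measurable function. The total variation distance is the supremum of the differences over events. Fix $2<p\le\infty$, $\beta>p/(p-2)$ and $K\ge1$, and put
\[
r=\frac{\beta+1}{1+\beta/p}\in(2,\beta+1].
\]
For $p=\infty$ the condition on $\beta$ reads $\beta>1$.

\begin{assumption}\label{ass}
We have $\|f\|_{L^p(\pi)}\le K$, and there is a function $V\geq 0$ with $\pi(V)\le K$ such that
\[
\|P_t(x,\cdot)-\pi\|_{TV}\le V(x)(1+t)^{-\beta}\quad\text{for all $x$ and all $t\ge0$}.
\]
\end{assumption}

Let $\M=\M(\beta,p,K)$ be the class of all pairs $(X,f)$ that satisfy Assumption \ref{ass}. Unless stated otherwise, $X_0\sim\pi$. On this class the integral $\sigma_f^2=2\int_0^\infty\Cov_\pi(f(X_0),f(X_t))\,dt$ converges absolutely; see Lemma \ref{tails}.

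We write $G$ for a standard normal variable, and $\varphi,\Phi$ for its density and distribution function. Given a large time scale $T$, we put
\[
\lambda=\lceil\log T\rceil,\qquad \eta=1/\log\lambda .
\]
The following algorithm turns bounded independent observations with unknown law into one Gaussian observation with the same mean.

\begin{algorithm}[Gaussian resampling]\label{algG}
The input is a sequence $\bar W_1,\bar W_2,\dots$, a second moment bound $a>0$ and a standard deviation $s>0$.
\begin{enumerate}
\item Put $n=a/((1-2\eta)s^2)$. Draw $N\sim\mathrm{Poisson}(n)$ and set $\xi_j=\bar W_j/(ns)$ for $j\le N$.
\item Form the function $q(x)=\prod_{j=1}^N\big(1-\xi_j\frac{d}{dx}\big)\varphi(x)$, which has integral one.
\item Draw $\Xi$ from the density proportional to $q^+=\max(q,0)$, and return $\hat m=s\Xi$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{gauss}
Let $\bar W_j$ be i.i.d.\ with $\EE\bar W_1^2\le a$ and $s|\bar W_1|\le a\lambda^{-4}$. If $\lambda$ exceeds an absolute constant, then
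\[
\big\|\mathcal L(\hat m)-\N(\EE\bar W_1,s^2)\big\|_{TV}\le e^{-\lambda^2/5}.
\]
\end{proposition}

An ordinary average of observations with variance $a$ needs $a/s^2$ terms to reach variance $s^2$. Gaussianity therefore costs only a factor $1+O(\eta)$.

Step 2 applies the Poisson estimator of an exponential, see \citet{wagner} and \citet{beskos}, to the shift operator $\exp(-m\,d/dx)$. It makes $q$ an unbiased estimator of a shifted normal density. Passing from a signed kernel to its normalised positive part is a device used by \citet{lou} for reductions between statistical models. What has to be proved here is that $q$ is almost nonnegative at an essentially minimal sample size.

\section{Main Theorems}

A \emph{fixed-length procedure} is a family of closed intervals $I_T$, each computed from $(f(X_t))_{t\le T}$ and independent auxiliary random variables. We call it \emph{efficient} if, for every pair in $\M$, its length satisfies
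\[
\sqrt T\,|I_T|\le 2z\sigma_f+o_P(1)\quad\text{as }T\to\infty.
\]
A \emph{fixed-width rule} is a family $(\tau_\varepsilon,I_\varepsilon)$. Here $\tau_\varepsilon$ is a stopping time for the output and the auxiliary variables, and $I_\varepsilon$ is a closed interval of length $2\varepsilon$ that is known at time $\tau_\varepsilon$. We call the rule \emph{efficient} if, as $\varepsilon\to0$,
\[
\varepsilon^2\tau_\varepsilon\le z^2\sigma_f^2+o_P(1)\ \text{ for every pair in $\M$},\qquad\text{and}\qquad \sup_\M\varepsilon^2\EE\tau_\varepsilon=O(1).
\]
For an interval $I$ of either kind, the worst-case tail error and total error are
\begin{align*}
\Delta_1(I)&=\sup_\M\max\big\{|\PP(\mu<\min I)-\alpha/2|,\ |\PP(\mu>\max I)-\alpha/2|\big\},\\
\Delta_2(I)&=\sup_\M|\PP(\mu\notin I)-\alpha| .
\end{align*}
Constants $C$ depend only on $(\alpha,\beta,p,K)$, and upper bounds are asserted for $T$ larger than such a constant. The algorithms named below are given in Section 5. They do not depend on $\beta$, $p$ or $K$.

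\begin{theorem}\label{fixed}
Under Assumption \ref{ass}, the estimators $\hat\mu_T,\hat\sigma_T$ of Algorithm \ref{algT} satisfy $\hat\sigma_T\to\sigma_f$ in probability. For every Borel set $B\subset\RR$,
\begin{equation}\label{pivot}
\left|\PP\left(\frac{\sqrt T(\hat\mu_T-\mu)}{\hat\sigma_T}\in B\right)-\PP(G\in B)\right|\le
\begin{cases}
T^{1-r/2}\log^CT&\text{in general},\\
T^{2-r}\log^CT&\text{if }B=-B.
\end{cases}
\end{equation}
Hence $I_T=\hat\mu_T\pm z\hat\sigma_T/\sqrt T$ is efficient, with $\Delta_1(I_T)\le T^{1-r/2}\log^CT$ and $\Delta_2(I_T)\le T^{2-r}\log^CT$.
\end{theorem}

The first bound in (\ref{pivot}) is a central limit theorem in total variation. For $r>3$ its rate is faster than the Berry--Esseen rate $T^{-1/2}$. If the run length may depend on the output, the total coverage error can be reduced further.

\begin{theorem}\label{seq}
Let $T=\varepsilon^{-2}$. The fixed-width rule of Algorithm \ref{algS} is efficient, and $\varepsilon^2\EE\tau_\varepsilon-z^2\sigma_f^2\to0$ uniformly over $\M$. Moreover,
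\[
\Delta_1(I_\varepsilon)\le T^{1-r/2}\log^CT\qquad\text{and}\qquad\Delta_2(I_\varepsilon)\le T^{-\beta}\log^CT .
\]
\end{theorem}

\begin{remark}\label{start}
The bounds (\ref{pivot}) and the coverage bounds in Theorems \ref{fixed} and \ref{seq} hold for every initial distribution $\pi_0$ with $\pi_0(V)\le K$. We prove them in this form. Stationarity is used only for the expected run length.
\end{remark}

None of the four exponents can be improved. Put $c_\beta=\sup_{t\ge0}(1+t)^\beta e^{-t}$.

\begin{theorem}\label{lower}
Let $K\ge3c_\beta$.
\begin{enumerate}[(i)]
\item Every efficient fixed-length procedure satisfies
\[
\liminf_{T\to\infty}T^{r/2-1}\Delta_1(I_T)>0\qquad\text{and}\qquad\liminf_{T\to\infty}T^{r-2}\Delta_2(I_T)>0.
\]
\item Every efficient fixed-width rule satisfies, with $T=\varepsilon^{-2}$,
\[
\liminf_{\varepsilon\to0}T^{r/2-1}\Delta_1(I_\varepsilon)>0\qquad\text{and}\qquad\liminf_{\varepsilon\to0}T^{\beta}\Delta_2(I_\varepsilon)>0.
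\]
\end{enumerate}
\end{theorem}

The proof uses only reversible processes with at most six states, so assuming reversibility would not change the exponents. Since the algorithms do not depend on $\beta$, we also obtain a result for the exponentially ergodic samplers of Section 2.

\begin{corollary}\label{expo}
Suppose that $\|P_t(x,\cdot)-\pi\|_{TV}\le V(x)e^{-ct}$ for all $x,t$, with $c>0$ and $\pi(V)<\infty$, and that $\pi(|f|^p)<\infty$ for some $p>2$. Start $X$ at any point where $V$ is finite. Then the interval of Algorithm \ref{algS} satisfies
\[
\PP(\mu\in I_\varepsilon)=1-\alpha+O(\varepsilon^A)\quad\text{for every }A>0 .
\]
If $f$ has moments of all orders, then the left side of (\ref{pivot}) is $O(T^{-A})$ for every $A>0$, uniformly in $B$.
\end{corollary}
\begin{proof}
For every large $\beta$, Assumption \ref{ass} and the condition of Remark \ref{start} hold with a multiple of $V$ and some $K$. Apply Theorems \ref{fixed} and \ref{seq}, noting that $r\to\infty$ as $\beta,p\to\infty$.
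\end{proof}

In contrast, with a bounded $p$-th moment, an efficient fixed-length procedure has worst-case total error at least of order $T^{2-p}$, even under uniform ergodicity; see Remark \ref{uniform}.

\section{Construction of the confidence intervals}

Both procedures use batches of length $\ell=T\lambda^{-14}$, each preceded by a discarded gap of length $\ell/\lambda$:
\[
t_i=i(\ell+\ell/\lambda),\qquad U_i=\frac1{\sqrt\ell}\int_{t_i-\ell}^{t_i}f(X_t)\,dt,\qquad i\ge1 .
\]
The first $\lambda^3$ batches form a \emph{pilot}. Split them into $\lambda^2$ groups of size $\lambda$, and compute the mean and the empirical variance (with divisor $\lambda$) of each group. Let $\hat c$ be a median of the means and $\hat v$ a median of the variances. Put
\[
a=\min(\hat v+2\eta,\lambda),\qquad W_j=U_{\lambda^3+1+j}-\hat c\quad(j\ge0),\qquad \bar W_j=W_j\one_{\{|W_j|\le\lambda\}}\quad(j\ge1).
\]

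\subsection{Runs of fixed length}

\begin{algorithm}\label{algT}
Put $\hat\sigma_T^2=a/((1-\eta)(1-2\eta))$. Apply Algorithm \ref{algG} to $(\bar W_j)$ with this $a$ and $s=\lambda^{-7}\hat\sigma_T$. If it requires a batch that ends after time $T$, set $\hat m=0$. Return $\hat\sigma_T$ and $\hat\mu_T=(\hat c+\hat m)/\sqrt\ell$.
\end{algorithm}

\subsection{The stopping rule}

Let $T=\varepsilon^{-2}$. On the scale of the $U_i$, the prescribed half-width is $w=\varepsilon\sqrt\ell=\lambda^{-7}$. We need random intervals of length $2w$ that cover points near the origin with prescribed probabilities. Let $0<b\le w$, and let $h\in C^1(\RR)$ satisfy
\begin{equation}\label{admissible}
|h(-b)|+\int_{-b}^b|h'|\le\tfrac12 .
\end{equation}
Let $\mathcal J(h,b)$ be the law of the random interval $J$ which equals
\begin{itemize}
\item $[y,y+2w]$, with sub-probability density $h'(y)^+$ on $[-b,b]$;
\item $[y-2w,y]$, with sub-probability density $h'(y)^-$ on $[-b,b]$;
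\item $[-w,w]$, with probability $\frac12+h(-b)-\int_{-b}^b(h')^-$;
\item $[2w,4w]$ or $[-4w,-2w]$, each with half of the remaining probability.
\end{itemize}
All these probabilities are nonnegative by (\ref{admissible}). Adding the first three contributions gives
\begin{equation}\label{place}
\PP(y\in J)=\tfrac12+h(y)\qquad\text{for }|y|\le b .
\end{equation}
If $h$ is even, then $J$ and $-J$ have the same law.

Write $\gamma_z(y,v)=\PP(|y+\sqrt v\,G|\le z)$. Put $\delta=\lambda^{-10}$ and $\Lambda=(1-2\delta)/\delta$, and define $\tilde z$, which tends to $z$, by
\begin{equation}\label{level}
(1-2\delta)\gamma_{\tilde z}(0,1)+\delta=1-\alpha .
\end{equation}
Finally, let $s_0=w/\tilde z$, $\kappa=\tilde z\varphi(\tilde z)$, $\chi(x,y)=\one_{\{x>y\}}+\frac12\one_{\{x=y\}}$, and
\[
R(y,t)=\gamma_{\tilde z}(y,1-t)-\gamma_{\tilde z}(0,1)+\kappa(y^2-t).
\]

\begin{algorithm}\label{algS}
Observe the pilot and $W_0$. Independently choose one of three modes.
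\begin{enumerate}[I.]
\item With probability $1-2\delta$, take the inputs $(\bar W_j)$, $s=s_0$ and $J=[-w,w]$.
\item With probability $\delta$, take the inputs $(\bar W_j)$, $s=\lambda^{-4}s_0$ and $J\sim\mathcal J(h,\lambda s)$, where $h(y)=-\Lambda R(y/s_0,\lambda^{-8})$.
\item With probability $\delta$, compute $D=W_0\one_{\{|W_0|>\lambda\}}$. If $D=0$, proceed as in mode II, but with $h=0$. Otherwise take the inputs $(W_j\chi(|D|,|W_j|))_{j\ge1}$, $s=\lambda^{-26}/|D|$ and $J\sim\mathcal J(h,\lambda s)$, where $h(y)=2\Lambda\kappa Dy/s_0^2$.
\end{enumerate}
Run Algorithm \ref{algG} with these inputs, $a$ and $s$, using fresh auxiliary variables. Stop at time $\tau_\varepsilon=t_{\lambda^3+1+N}$ and return $I_\varepsilon=(\hat c+\hat m+J)/\sqrt\ell$.
\end{algorithm}

Condition (\ref{admissible}) is verified for large $T$ in Section 6.3. Mode I is the natural rule. Mode III restores the coverage that it loses to the square of the truncation bias, and mode II cancels all higher powers of that bias.

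\subsection{Discussion and suggestions for further research}

The procedures are designed to establish the optimal exponents. The powers of $\log T$ were chosen to keep the proofs short and are far too large for practical use. Modes II and III, whose probability tends to zero, deliberately place the interval off centre. Algorithm \ref{algG} itself is simple, since $q$ is a normal density times a polynomial, and its behaviour with a moderate number of batches deserves study.

Three questions remain open. We do not know whether any logarithmic factor is necessary. We have treated real test functions only. Finally, Corollary \ref{expo} does not identify the optimal superpolynomial rate under exponential ergodicity.

\section{Proofs}

A quantity is called \emph{negligible} if it is $O(T^{-A})$ for every $A$, uniformly over $\M$. An example is $e^{-c\lambda^2}$ for fixed $c>0$.

\subsection{Proposition \ref{gauss}}

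\begin{proof}
Define $\xi_j=\bar W_j/(ns)$ for all $j$, and put $m=n\EE\xi_1=\EE\bar W_1/s$. The assumptions give
\[
|\xi_j|\le\lambda^{-4},\qquad n\EE\xi_1^2\le1-2\eta .
\]
Integration by parts gives $\int e^{\zeta x}q(x)\,dx=e^{\zeta^2/2}\prod_{j\le N}(1+\zeta\xi_j)$ for complex $\zeta$. By Fourier inversion, for every real $y$,
\begin{equation}\label{inversion}
q(x)=\frac1{2\pi}\int_\RR e^{-\zeta x+\zeta^2/2}\prod_{j\le N}(1+\zeta\xi_j)\,dt,\qquad\zeta=y+it .
\end{equation}

\emph{Step 1: the mean of $q$.} Since $N$ is Poisson,
\[
\EE\prod_{j\le N}(1+\zeta\xi_j)=e^{\zeta m},\qquad
\EE\prod_{j\le N}|1+\zeta\xi_j|^2=\exp\big(2ym+|\zeta|^2n\EE\xi_1^2\big).
\]
At the point $m+x$, the integrand in (\ref{inversion}) therefore has $L^2(\PP)$ norm at most $\exp(-xy+y^2-\eta t^2)$. Taking $y=x/2$ and integrating over $t$ and $x$, we obtain from Minkowski's inequality
\begin{equation}\label{L2}
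\EE\Big(\int|q|\Big)^2\le\frac1\eta .
\end{equation}
The same bound justifies Fubini's theorem in (\ref{inversion}), which gives $\EE q(x)=\varphi(x-m)$. Since $\int q=1$, the $L^1$ distance between $q$ and $q^+/\int q^+$ is at most $2\int q^-$. Hence
\begin{equation}\label{negmass}
\|\mathcal L(\Xi)-\N(m,1)\|_{TV}\le\EE\int q^- .
\end{equation}

\emph{Step 2: the sum of squares.} Put $S_1=\sum_{j\le N}\xi_j$ and $S_2=\sum_{j\le N}\xi_j^2$. From $e^u-1\le u+u^2$ on $[0,1]$ we get
\[
\EE e^{\lambda^3S_2}=\exp\big(n\EE(e^{\lambda^3\xi_1^2}-1)\big)\le\exp\big(\lambda^3(1-2\eta)+1\big).
\]
Thus $\PP(S_2>1-\eta)\le e^{1-\eta\lambda^3}$. By (\ref{L2}) and the Cauchy--Schwarz inequality, this event contributes at most $2\eta^{-1/2}e^{-\eta\lambda^3/2}$ to (\ref{negmass}).

\emph{Step 3: positivity.} Now fix a realisation with $v:=1-S_2\ge\eta$, and put
\[
\rho(\zeta)=\prod_{j\le N}(1+\zeta\xi_j)\exp\big(-\zeta\xi_j+\zeta^2\xi_j^2/2\big).
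\]
Then (\ref{inversion}) becomes
\begin{equation}\label{centred}
q(S_1+x)=\frac1{2\pi}\int_\RR e^{-\zeta x+v\zeta^2/2}\rho(\zeta)\,dt .
\end{equation}
For complex $u$ we have $|1+u|^2\le\exp(2\operatorname{Re}u+|u|^2)$. Hence $|(1+u)e^{-u+u^2/2}|\le e^{(\operatorname{Re}u)^2}$, and so $|\rho(\zeta)|\le e^{S_2y^2}$. The choice $y=x/2$ in (\ref{centred}) gives
\begin{equation}\label{qtail}
|q(S_1+x)|\le\eta^{-1/2}e^{-x^2/4}.
\end{equation}
For $|x|\le\lambda$ choose $y=x/v$ instead. Then
\[
q(S_1+x)=\frac{e^{-x^2/(2v)}}{\sqrt{2\pi v}}\ \EE\rho\Big(\frac xv+\frac{iG}{\sqrt v}\Big),
\]
where the expectation is over $G$ only. On $\{|G|\le2\lambda/\eta\}$ the argument $\zeta$ of $\rho$ has modulus at most $3\lambda\eta^{-3/2}$. As $|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, we have there
\[
|\log\rho(\zeta)|\le|\zeta|^3\lambda^{-4}S_2\le27\lambda^{-1}\eta^{-9/2}\to0 .
\]
The complementary event has probability at most $2e^{-2\lambda^2/\eta^2}$, and on it $|\rho|\le e^{\lambda^2/\eta^2}$. The expectation, which is real, therefore tends to one uniformly as $\lambda\to\infty$.

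For large $\lambda$ it follows that $q>0$ on $[S_1-\lambda,S_1+\lambda]$, and then (\ref{qtail}) yields $\int q^-\le\eta^{-1/2}e^{-\lambda^2/4}$. Together with Step 2 and (\ref{negmass}), this proves the proposition.
\end{proof}

\subsection{Theorem \ref{fixed}}

We use the Fuk--Nagaev inequality of Rio, in the form that it takes for polynomial mixing rates.

\begin{theorem}[{\citet[Theorem 6.2]{rio}}]\label{FN}
Let $Y_1,\dots,Y_k$ be centred, with $\|Y_i\|_p\le B$, strong mixing coefficients at most $Bj^{-\beta}$ at lag $j\geq1$, and $\sum_{i,j}|\Cov(Y_i,Y_j)|\le Bk$. There is $B'=B'(B,\beta,p)$ such that, for all $y>0$ and $\varrho\ge1$,
\[
\PP\Big(\Big|\sum_{i\le k}Y_i\Big|\ge4y\Big)\le4\Big(1+\frac{y^2}{\varrho Bk}\Big)^{-\varrho/2}+B'k\varrho^{r-1}y^{-r}.
\]
\end{theorem}

\begin{lemma}\label{tails}
Let $X$ be stationary, and put $\tilde U=U_1-\sqrt\ell\mu$ and $v_\ell=\EE\tilde U^2$. Uniformly over $\M$, we have $v_\ell-\sigma_f^2\to0$, $\PP(|\tilde U|\ge x)\le Cx^{-r}$ for $x>0$, and
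\[
e_T:=\EE\big[\tilde U^2\one_{\{|\tilde U|>\lambda/2\}}\big]\le T^{1-r/2}\lambda^C .
\]
\end{lemma}
\begin{proof}
By the Markov property, the strong mixing coefficient of $X$ at lag $t$ is at most $K(1+t)^{-\beta}$. The covariance inequality of \citet{davydov} gives
\[
|\Cov(f(X_0),f(X_t))|\le C(1+t)^{-\beta(1-2/p)}.
\]
The right side is integrable, and the first claim follows. Next split the batch into $\lceil\ell\rceil$ equal pieces and apply Theorem \ref{FN} to the integrals of $f-\mu$ over them. This gives
\[
\PP(|\tilde U|\ge x)\le4(C\varrho/x^2)^{\varrho/2}+C\varrho^{r-1}\ell^{1-r/2}x^{-r}.
\]
Taking $\varrho=r$ proves the second claim. For the third take $\varrho=\lambda$ and integrate over $x\ge\lambda/2$. The first term contributes at most $C\lambda^2(C/\lambda)^{\lambda/2}$, which is negligible. Since $r>2$, the second contributes at most $C\lambda\ell^{1-r/2}$.
\end{proof}

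Let $\PP^*$ denote the law under which the $U_i$ are i.i.d.\ with their stationary distribution. The next lemma replaces $\PP$ by $\PP^*$, even if the number of batches used is unbounded.

\begin{lemma}\label{coupling}
Let $X_0\sim\pi_0$ with $\pi_0(V)\le K$. Consider a randomised algorithm that reads $U_1,U_2,\dots$ in order and stops after $\nu$ of them. The laws of its result under $\PP$ and $\PP^*$ are within total variation distance
\[
K(1+\EE^*\nu)(\ell/\lambda)^{-\beta}.
\]
\end{lemma}
\begin{proof}
Put $B_i=(U_i,X_{t_i})$ and $t_0=0$. Given the past up to time $t_{i-1}$, the law of $B_i$ is within $V(X_{t_{i-1}})(\ell/\lambda)^{-\beta}$ of its stationary law. Successive maximal couplings produce $(B_i)$ together with an i.i.d.\ sequence $B_i^*=(U_i^*,X_i^*)$, such that this quantity bounds the conditional probability of $B_i\ne B_i^*$ given the earlier steps.

Run the algorithm on both sequences with the same auxiliary variables, and let $\nu^*$ refer to the second run. The results agree unless the first disagreement occurs at some $i\le\nu^*$. For $i=1$ this has probability at most $K(\ell/\lambda)^{-\beta}$. For $i\ge2$ it has probability at most
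\[
(\ell/\lambda)^{-\beta}\,\EE\big[V(X_{i-1}^*)\one_{\{\nu^*\ge i-1\}}\big]\le K(\ell/\lambda)^{-\beta}\,\PP(\nu^*\ge i-1),
\]
because $\{\nu^*\ge i-1\}$ is independent of $B_{i-1}^*$. Summing over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{pilot}
Let $\mathcal G=\{|\hat c-\sqrt\ell\mu|\le\eta,\ |\hat v-v_\ell|\le\eta\}$. Then $\PP^*(\mathcal G^c)\le e^{-\lambda^2/8}$.
\end{lemma}
\begin{proof}
Fix $1<k<\min(r/2,2)$. Lemma \ref{tails} gives $\EE|\tilde U|^{2k}\le C$. By Chebyshev's inequality, a group mean is further than $\eta$ from $\sqrt\ell\mu$ with probability at most $C\eta^{-2}\lambda^{-1}$. By the inequality of \citet{vbe}, the group average of $(U_i-\sqrt\ell\mu)^2$ is further than $\eta/2$ from $v_\ell$ with probability at most $C\eta^{-k}\lambda^{1-k}$. Both bounds tend to zero, and $\eta^2\le\eta/2$. So with probability at least $3/4$, the mean and the variance of a group are both within $\eta$ of their targets. By Hoeffding's inequality this holds for more than half of the groups, except with probability at most $e^{-\lambda^2/8}$.
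\end{proof}

Write $\EE'$ for expectation under $\PP^*$ given the pilot. Under this conditional law the $W_j$ are i.i.d. Put
\[
m=\EE'W_0=\sqrt\ell\mu-\hat c,\qquad d=\EE'\big[W_0\one_{\{|W_0|>\lambda\}}\big],
\]
so that $\EE'\bar W_1=m-d$. On $\mathcal G$ we have
\begin{equation}\label{good}
\EE'W_0^2\le v_\ell+\eta\le a\le v_\ell+3\eta,\qquad \EE'\big[W_0^2\one_{\{|W_0|>\lambda\}}\big]\le4e_T,\qquad|d|\le4e_T .
\end{equation}
Since $a\ge2\eta\ge1/\lambda$, Proposition \ref{gauss} applies on $\mathcal G$ to any of our truncations of the $W_j$, provided that $s$ times the truncation level is at most $\lambda^{-5}$.

\subsubsection{Proof of Theorem \ref{fixed}}
\begin{proof}
Algorithm \ref{algT} reads at most $\lambda^{14}$ batches. By Lemma \ref{coupling} we may work under $\PP^*$, at a cost of $T^{-\beta}\lambda^C$. This is within both bounds of (\ref{pivot}). By Lemma \ref{pilot} we may condition on a pilot in $\mathcal G$. Consistency of $\hat\sigma_T$ then follows from (\ref{good}) and Lemma \ref{tails}.

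The variable $N$ is Poisson with mean $(1-\eta)\lambda^{14}$, whereas $[0,T]$ contains at least $\lambda^{14}-\lambda^{13}$ batches. The probability of running out of batches is therefore negligible. Moreover $\lambda^{-8}\le s\le C\lambda^{-7}$, so Proposition \ref{gauss} applies. Up to a negligible error in total variation,
\[
\frac{\sqrt T(\hat\mu_T-\mu)}{\hat\sigma_T}=\frac{\hat m-m}{s}
\]
has conditional law $\N(-d/s,1)$, where $|d|/s\le4\lambda^8e_T\le T^{1-r/2}\lambda^C$. The function $u\mapsto\PP(G+u\in B)$ has first and second derivatives bounded by one, and it is even if $B=-B$. Both bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{seq}}

\begin{proof}
\emph{Step 1: the rule is well defined.} The function $\gamma_{\tilde z}$ is even in $y$, solves $\partial_v\gamma=\frac12\partial_y^2\gamma$, and satisfies $\partial_y^2\gamma_{\tilde z}(0,1)=-2\kappa$. Hence $R$ is even in $y$, and $R$, $\partial_y^2R$ and $\partial_tR$ vanish at the origin. Near the origin we therefore have
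\[
|R(y,t)|\le C(y^4+t^2),\qquad|\partial_yR(y,t)|\le C|y|(y^2+|t|).
\]
In mode II we have $b/s_0=\lambda^{-3}$, so the left side of (\ref{admissible}) is at most $C\Lambda\lambda^{-12}\le C\lambda^{-2}$. In mode III with $D\ne0$ it equals $6\Lambda\kappa\lambda^{-25}/s_0^2\le C/\lambda$. In both cases $b=\lambda s\le w$. Thus $J$ is well defined for large $T$.

\emph{Step 2: the run length.} The number of batches is $\nu=\lambda^3+1+N$, and
\[
\varepsilon^2\tau_\varepsilon=(1+1/\lambda)\lambda^{-14}\nu .
\]
The following estimates hold both under $\PP^*$ and for the stationary process. Since $a\le\lambda$, Lemmas \ref{tails}--\ref{pilot} and (\ref{good}) give $\EE|a-\sigma_f^2|\to0$ uniformly over $\M$. The median $\hat c$ lies between the smallest and the largest pilot batch, so
\[
|W_0|\le2\max_{i\le\lambda^3+1}|U_i-\sqrt\ell\mu|,\qquad\text{and hence}\qquad\EE D^2\le4(\lambda^3+1)e_T.
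\]
The conditional mean of $N$ is $a/((1-2\eta)s^2)$. Mode I therefore contributes $(\tilde z^2\sigma_f^2+o(1))\lambda^{14}$ to $\EE N$. Modes II and III contribute at most
\[
C\delta\lambda\big(\lambda^{22}+\lambda^{52}\EE D^2\big)\le C\lambda^{13}.
\]
Thus $\varepsilon^2\EE\tau_\varepsilon-z^2\sigma_f^2\to0$ uniformly, and $\EE^*\nu\le C\lambda^{14}$. Mode I has probability tending to one, and in that mode $N$ is conditionally Poisson with mean $(z^2\sigma_f^2+o_P(1))\lambda^{14}$. Hence $\varepsilon^2\tau_\varepsilon\to z^2\sigma_f^2$ in probability, and the rule is efficient.

\emph{Step 3: the total coverage.} By Lemma \ref{coupling} and Step 2, passing to $\PP^*$ costs at most $T^{-\beta}\lambda^C$. Condition on a pilot in $\mathcal G$. We show that the conditional coverage is $1-\alpha$ up to a negligible error, and we write $\doteq$ for equality up to such errors.

We have $\mu\in I_\varepsilon$ if and only if $m-\hat m\in J$. Given the mode and $W_0$, the variables $\hat m$ and $J$ are independent, and Proposition \ref{gauss} applies in every mode. Up to a negligible error in total variation, $m-\hat m$ is thus normal with variance $s^2$. Its mean is $d$, except in mode III with $D\ne0$, where it is $d(|D|)$ with
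\[
d(x)=\EE'\big[W_1\chi(|W_1|,x)\big],\qquad x>\lambda .
\]
Here we used $\chi(x,y)+\chi(y,x)=1$. By (\ref{good}), $|d|\le4e_T$ and $|d(x)|\le4e_T/x$. For large $T$ the mean, which we call $d_*$ in either case, therefore satisfies $|d_*|\le s$, whatever the value of $D$.

In modes II and III it follows that $|d_*+sG|>\lambda s$ has negligible probability. Also $\EE h(d_*+sG)^2\le\lambda^C$, uniformly in $D$. By (\ref{place}) and the Cauchy--Schwarz inequality, the coverage in these modes, given $W_0$, is
\begin{equation}\label{half}
\doteq\ \tfrac12+\EE h(d_*+sG).
\end{equation}
Put $u=d/s_0$. We now compute the coverage in each mode. In mode I it is
\[
p_{\mathrm I}\doteq\gamma_{\tilde z}(u,1)=\gamma_{\tilde z}(0,1)-\kappa u^2+R(u,0).
\]
The definition of $R$ gives $\EE R(u+\sqrt t\,G,t)=R(u,0)$ for $0<t<1$. So by (\ref{half}),
\[
p_{\mathrm{II}}\doteq\tfrac12-\Lambda R(u,0).
\]
For mode III let $D'=W_1\one_{\{|W_1|>\lambda\}}$, which is an independent copy of $D$. With $D\,d(|D|)$ read as zero when $D=0$, exchanging $D$ and $D'$ shows that
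\[
2\,\EE'\big[D\,d(|D|)\big]=2\,\EE'\big[DD'\chi(|D'|,|D|)\big]=\EE'[DD']=d^2 .
\]
As $h$ is linear in this mode, averaging (\ref{half}) over $W_0$ gives
\[
p_{\mathrm{III}}\doteq\tfrac12+\Lambda\kappa u^2 .
\]
Since $\delta\Lambda=1-2\delta$, every term containing $u$ cancels. By (\ref{level}),
\[
(1-2\delta)p_{\mathrm I}+\delta p_{\mathrm{II}}+\delta p_{\mathrm{III}}\doteq(1-2\delta)\gamma_{\tilde z}(0,1)+\delta=1-\alpha .
\]
Together with Lemma \ref{pilot}, this proves the bound on $\Delta_2$.

\emph{Step 4: the tails.} Keep the same conditioning. The event $D\ne0$ has probability at most $4e_T$. Outside it, the law of $J$ is symmetric in each mode, and the law of $m-\hat m$ is within $|d|/s\le C\lambda^{11}e_T$, plus a negligible term, of a centred normal law. The two tail probabilities therefore differ by at most $T^{1-r/2}\lambda^C$. By Step 3 their sum is $\alpha$ up to a negligible error. The bound on $\Delta_1$ follows.
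\end{proof}

\subsection{Theorem \ref{lower}}

A \emph{refresh process} with a given rate and law is redrawn independently from that law at the times of a Poisson process with that rate. Let $Y$ be a refresh process on $\{-1,1\}$ with rate $2$ and mean $m\in(-1,1)$. For $m=0$ its asymptotic variance is one. Let $Z$ be an independent refresh process on $\{-1,0,1\}$ with rate $1/L$, where $L\ge1$, and with law $\pi_Z$. Put $\omega=1-\pi_Z(0)$.

\begin{lemma}\label{member}
Let $K\ge3c_\beta$, $\omega\le L^{-\beta}$ and $0\le H\le L^{\beta/p}$. Then the process $(Y,Z)$ with output $Y+HZ$ belongs to $\M$. So does the process $Y$ with output $Y+j$, for $j\in\{-1,0,1\}$.
\end{lemma}
\begin{proof}
Started from $(y,j)$, the process is within $e^{-2t}+(1-\pi_Z(j))e^{-t/L}$ of stationarity. Since $e^{-t/L}\le c_\beta L^\beta(1+t)^{-\beta}$, we may take $V(y,j)=c_\beta(1+L^\beta(1-\pi_Z(j)))$. Then $\pi(V)\le c_\beta(1+2\omega L^\beta)\le K$. Also $\|Y+HZ\|_p\le2\le K$. For $Y$ alone take $V=c_\beta$.
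\end{proof}

Let $\PP_\theta$ denote the law of the output $Y$, together with the auxiliary variables, when $m=\theta/\sqrt T$. Let $N_+$ and $N_-$ count the upward and downward jumps in $[0,T]$, and put $S_T=T^{-1/2}\int_0^TY_t\,dt$. The jump rate from $y$ is $1-my$. Hence, on $[0,T]$ and under $\PP_0$,
\begin{equation}\label{LAN}
\frac{d\PP_\theta}{d\PP_0}=(1+mY_0)(1+m)^{N_+}(1-m)^{N_-}e^{\theta S_T}=\exp\big(\theta S_T-\theta^2/2+o_P(1)\big),
\end{equation}
because $|N_+-N_-|\le1$ and $N_++N_-$ is Poisson with mean $T$. As $S_T$ is asymptotically standard normal under $\PP_0$, these laws are contiguous.

The next lemma says that an efficient interval must behave like (\ref{oracle}). Its proof is the admissibility argument of \citet{blyth}, used as in \citet{hajek}.

\begin{lemma}\label{rigid}
Along a sequence $T\to\infty$, let $I_T$ be computed from the output on $[0,T]$ and the auxiliary variables. Suppose that $\sqrt T|I_T|\le2z+o_P(1)$ under $\PP_0$, and that $\PP_\theta(\theta/\sqrt T\in I_T)\to1-\alpha$ for every real $\theta$. Put $A_1=\{0<\min I_T\}$ and $A_2=\{0\in I_T\}$. Then for every real $\theta$,
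\[
\PP_\theta(A_1)\to g_1(\theta):=\Phi(\theta-z),\qquad\PP_\theta(A_2)\to g_2(\theta):=\gamma_z(\theta,1).
\]
\end{lemma}
\begin{proof}
Let $\hat\theta_T$ be $\sqrt T$ times the midpoint of $I_T$. Take any subsequential weak limit of $(S_T,\hat\theta_T)$ under $\PP_0$ in $\RR\times[-\infty,\infty]$, and write it as $\varphi(x)\,dx\,Q(x,dt)$. By (\ref{LAN}) and Le Cam's third lemma, the limit under $\PP_\theta$ is $\varphi(x-\theta)\,dx\,Q(x,dt)$. Contiguity and the portmanteau theorem give
\[
\int\varphi(x-\theta)\,Q(x,[\theta-z,\theta+z])\,dx\ge1-\alpha=\gamma_z(0,1)\quad\text{for all }\theta.
\]
Integrate this against the prior $\N(0,k^2-1)$, with $k>1$. The posterior law of $\theta$ is $\N(vx,v)$, where $v=1-k^{-2}$. Since $\gamma_z(0,v)=\gamma_z(0,1)+O(k^{-2})$, we obtain
\[
\iint\varphi(x/k)\big[\gamma_z(0,v)-\gamma_z(t-vx,v)\big]\,Q(x,dt)\,dx=O(1/k).
\]
The integrand is nonnegative. Let $k\to\infty$. By Fatou's lemma, $\gamma_z(t-x,1)=\gamma_z(0,1)$ almost everywhere, which means that $t=x$. Hence $\hat\theta_T-S_T\to0$ in $\PP_0$-probability.

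It follows that $\PP_0(A_2\setminus\{|S_T|\le z\})\to0$. Both $A_2$ and $\{|S_T|\le z\}$ have limiting probability $1-\alpha$, so the probability of their symmetric difference tends to zero. The same then holds for $A_1=A_2^c\cap\{\hat\theta_T>0\}$ and $\{S_T>z\}$. The claim follows from (\ref{LAN}).
\end{proof}

\subsubsection{Proof of Theorem \ref{lower}(i)}
\begin{proof}
Fix $k\in\{1,2\}$ and suppose that $\Delta_k(I_T)=o(T^{k(1-r/2)})$ along some sequence. Since $\Delta_2\le2\Delta_1$, Lemma \ref{rigid} applies along it. Note that $g_1'(0)=\varphi(z)$ and $g_2''(0)=-2z\varphi(z)$ are nonzero.

We add rare excursions to $Y$. Let $M\ge1$ be a constant to be chosen, and define $L$, $H$ and $u_T$ by
\[
H=L^{\beta/p},\qquad HL=M\sqrt T,\qquad u_T=TL^{-\beta-1}=M^{-r}T^{1-r/2}.
\]
For large $T$ we have $1\le L\le T$. Let $Z$ take values in $\{0,1\}$, with $\omega=uL/T$, and let $m=\theta/\sqrt T$. For $0\le u\le u_T$ the output $Y+HZ$ belongs to $\M$ by Lemma \ref{member}, and its mean is
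\begin{equation}\label{mean}
\mu=(\theta+Mu)/\sqrt T .
\end{equation}
Let $\Gamma_T(\theta,u)$ be the probability of $A_k$ for this output, so that $\Gamma_T(\theta,0)=\PP_\theta(A_k)$.

We claim that $\Gamma_T$ extends to an entire function of $(\theta,u)$, bounded by an absolute constant on $\{|\theta|,|u|\le2\}$. Condition on the two Poisson clocks, and let $N_Y$ and $N_Z$ be their numbers of points in $[0,T]$. The $N_Y+1$ values $y_i$ drawn for $Y$ have density $\prod_i(1+my_i)$ with respect to independent fair signs. For complex $m$ this density has squared $L^2$ norm $(1+|m|^2)^{N_Y+1}$. The law of the $N_Z+1$ values drawn for $Z$ is a polynomial in $\omega$. For complex $\omega$ the moduli of its weights sum to at most $(1+2|\omega|)^{N_Z+1}$. Averaging these polynomials over the independent clocks gives an entire function, and
\[
|\Gamma_T(\theta,u)|\le(1+|m|^2)^{1/2}e^{|\theta|^2}(1+2|\omega|)e^{2|u|}.
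\]
This proves the claim.

By Cauchy's estimates, the derivatives of $\Gamma_T$ up to order three are bounded by an absolute constant on $\{|\theta|,|u|\le1\}$. By Vitali's theorem and Lemma \ref{rigid}, $\partial_\theta^k\Gamma_T(0,0)\to g_k^{(k)}(0)$. Put $F(u)=\Gamma_T(-Mu,u)$. Uniformly on $[0,u_T]$,
\[
F^{(k)}(u)=(-M)^k\partial_\theta^k\Gamma_T(0,0)+O(M^{k-1})+O(M^{k+1}u_T),
\]
with absolute implied constants. We can therefore fix $M$ such that $|F^{(k)}|\ge1$ on $[0,u_T]$ for all large $T$ in the sequence. The $k$-th finite difference of $F$ at zero with step $u_T/k$ then has modulus at least $(u_T/k)^k$.

By (\ref{mean}), the mean is zero along the whole segment $\theta=-Mu$. So $F$ stays within $\Delta_k(I_T)$ of a constant on $[0,u_T]$, and the same finite difference has modulus at most $2^k\Delta_k(I_T)$. Thus $\Delta_k(I_T)\ge(u_T/(2k))^k$, which is a contradiction.
\end{proof}

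\begin{remark}\label{uniform}
For $p<\infty$ the same proof works with $L=1$, $H=M\sqrt T$ and $u_T=TH^{-p}$. It gives the lower bounds $T^{1-p/2}$ and $T^{2-p}$ for the class defined by $\|P_t(x,\cdot)-\pi\|_{TV}\le2e^{-t}$ and $\|f\|_{L^p(\pi)}\le2$.
\end{remark}

\subsubsection{Proof of Theorem \ref{lower}(ii)}
\begin{proof}
Write $\tau=\tau_\varepsilon$ and $I=I_\varepsilon$.

\emph{The total error.} Let $T=\varepsilon^{-2}$, and choose $B$ with $\sup_\M\EE\tau\le BT$ for small $\varepsilon$. Take $m=0$, $H=1$, $L=MT$ and $\omega=L^{-\beta}$, and let $\pi_Z(\pm1)=\omega/2$. The output $Y+Z$ has mean zero and belongs to $\M$.

Given $Z_0=j$, this output coincides with $Y+j$ until an independent exponential time. Its rate is $\omega/L$ if $j=0$, and at most $1/L$ otherwise. The results of the rule on the two outputs therefore differ with probability at most $\omega B/M$ and $B/M$, respectively.

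Write $\Delta=\Delta_2(I)$. On the output $Y$, the interval contains zero with probability at most $1-\alpha+\Delta$. On $Y\pm1$ it does so with probability at most $\alpha+\Delta$, because for $\varepsilon<1/2$ it cannot contain both zero and the true mean. Hence
\[
1-\alpha-\Delta\le(1-\omega)(1-\alpha+\Delta)+\omega(\alpha+\Delta)+2\omega B/M .
\]
Equivalently, $2\Delta\ge(MT)^{-\beta}(1-2\alpha-2B/M)$. Since $\alpha<1/2$, a large fixed $M$ gives the claim.

\emph{The tail error.} By efficiency we can choose a deterministic $T\sim z^2\varepsilon^{-2}$ such that $\PP_0(\tau>T)\to0$. It suffices to prove the bound for this $T$. Again let $\sup_\M\EE\tau\le BT$, and suppose that $\Delta_1(I)=o(T^{1-r/2})$ along some sequence.

Put $I_T=I$ if $\tau\le T$, and $I_T=[-\varepsilon,\varepsilon]$ otherwise. By contiguity, $I_T$ satisfies the assumptions of Lemma \ref{rigid}. The event $A=\{0<\min I\}$ is the disjoint union of $A_1$ and $A'=A\cap\{\tau>T\}$. Take $L,H,u_T$ as in part (i), and put $\theta=-Mu_T\to0$. The analytic bounds of part (i) give
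\[
\PP_\theta(A_1)-\PP_0(A_1)=(\varphi(z)+o(1))\theta .
\]

To treat $A'$, note that under $\PP_0$ the expected number of values drawn for $Y$ up to time $\tau$ is $1+2\EE_0\tau$. By Wald's identity, the Kullback--Leibler divergence of $\PP_0$ from $\PP_\theta$, both stopped at $\tau$, is at most
\[
-\tfrac12(1+2BT)\log(1-\theta^2/T)=O(\theta^2).
\]
It bounds the squared Hellinger distance, so $|\PP_\theta(A')^{1/2}-\PP_0(A')^{1/2}|=O(|\theta|)$. As $\PP_0(A')\to0$, it follows that $\PP_\theta(A')-\PP_0(A')=o(|\theta|)$.

Finally add the excursions $HZ$ of part (i), with $u=u_T$. They alter the output by time $\tau$ with probability at most $\omega+\omega BT/L\le(1+B)u_T$. For the output $Y+HZ$ the probability of $A$ is thus at most
\[
\PP_0(A)-\big(M\varphi(z)-1-B-o(1)\big)u_T .
\]
By (\ref{mean}) this output has mean zero, as does $Y$ under $\PP_0$. Both probabilities of $A$ are therefore within $\Delta_1(I)$ of $\alpha/2$. For a large fixed $M$ we obtain $2\Delta_1(I)\ge u_T$, which is a contradiction.
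\end{proof}

\end{document}
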